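\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\tm}{\widetilde m}

\begin{document}

\centerline{\LARGE\bf The Exact Capacity of Matrix Masking}
\vskip.3in
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
A data matrix $X$ with $n$ records and $p$ variables can be masked by publishing $Z=\Phi X+\gamma\Delta$, where the $m\times n$ matrix $\Phi$ and the noise $\Delta$ are Gaussian and secret. The largest possible mutual information between $X$ and $Z$ is the capacity of the noncoherent multiple antenna channel of Marzetta and Hochwald, which has been known through bounds, limits and numerical optimization. We determine it exactly, in finite dimensions and at finite signal-to-noise ratio, over a wide range of parameters. A random matrix with orthogonal rows of equal length, known as unitary space-time modulation, achieves capacity once $p$ exceeds an explicit threshold. For $n\le m$, a constant multiple of $m$ suffices at every signal-to-noise ratio above one. Whenever $p>m+\min(m,n)$, such an input is exactly optimal above a finite signal-to-noise ratio, which turns the asymptotic theorem of Zheng and Tse into an identity. Finally, for fixed $m$, fixed signal-to-noise ratio and large $p$, every optimal input has equal nonzero singular values, whatever the value of $n$. The capacity then stops increasing when $n$ reaches a multiple of $\sqrt{p/\log p}$, and we find the constant. All results hold for real and for complex channels.

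\bigskip\noindent
{\bf Keywords:} Privacy, matrix masking, capacity of multi-antenna channels, noncoherent block fading, unitary space-time modulation.
\end{abstract}

\tableofcontents

\section{Introduction}

One way to share confidential data is to publish a few random linear combinations of the records. \citet{ZLW} showed that the lasso can still select variables and predict well from such a release, and they asked how much the release discloses. In their privacy analysis an $n\times p$ data matrix $X$ is replaced by
\begin{equation}\label{eq:channel}
Z=\Phi X+\gamma\Delta ,
\end{equation}
where $\Phi$ is $m\times n$ with independent $N(0,1/n)$ entries, $\Delta$ is $m\times p$ with independent $N(0,1)$ entries, and both matrices are kept secret. Disclosure is measured by the rate $r_{n,m}=C/(np)$, where
\begin{equation}
C=\sup\bigl\{I(X;Z):\ \E\|X\|^2\le npP\bigr\}
\end{equation}
and $\|\cdot\|$ is the Frobenius norm.\footnote{They constrain each column separately. This gives the same supremum, since a random rotation of the columns equalizes their powers and does not decrease the mutual information.} They bounded $C$ by treating $\Phi$ as public and left its true value open. The obstacle, as they pointed out, is that $C$ is the capacity per block of the channel of \citet{MH}, with $n$ transmit antennas, $m$ receive antennas, coherence time $p$, and fading coefficients that neither side knows. Finding this capacity is a long-standing problem in information theory.

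In this paper we solve the problem when $p$ is large or the noise is weak. We treat the real channel ($\beta=1$) together with the complex one ($\beta=2$), in which all Gaussian variables are circularly symmetric. Write
\[
\rho=P/\gamma^2,\qquad f=\rho/(1+\rho),\qquad \tm=m+2/\beta-1 .
\]
An \emph{orthogonal design of rank $k$} is a data matrix with $k$ nonzero records, which are orthogonal, of equal length, and uniformly oriented. Its mutual information is
\begin{equation}\label{eq:Ik}
\cI_k=\frac{\beta}{2}\,mp\rho-\E\log\int\exp\Bigl(\frac{\beta}{2}\,\frac{\rho p}{k+\rho p}\,\|Y\Pi\|^2\Bigr)\,d\Pi .
\end{equation}
Here $d\Pi$ is the uniform distribution on $p\times p$ projections of rank $k$. The $m\times p$ matrix $Y$ has independent centered Gaussian entries, of variance $1+\rho p/k$ in the first $k$ columns and of variance one in the others. Our three results, stated informally, are the following.

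\medskip\noindent
{\bf Exact capacity (Theorem~\ref{thm:main}):} {\sl If
\begin{equation}\label{eq:cond}
p\ \ge\ n+8m\Bigl(1+\frac{n}{mf^2}\Bigr)^2\Bigl(1+2\log\Bigl(1+\frac{\rho p}{n}\Bigr)\Bigr),
\end{equation}
then $C=\cI_n$. The same holds for all $\rho\ge1$ if $n\le m$ and $p\ge Km$, where $K$ is an absolute constant.}

\medskip
For $n\ge 8m$ and $\rho\ge1$, condition \eqref{eq:cond} is also necessary up to an absolute constant factor. When the noise is weak, far fewer variables are needed.

\medskip\noindent
{\bf Weak noise (Theorem~\ref{thm:weak}):} {\sl Let $k=\min(m,n)$. If $p>m+k$, then $C=\cI_k$ for all $\rho$ above a finite threshold.}

\medskip
\citet{MH} proved that the capacity does not increase beyond $n=p$. Our third result shows that it stops increasing much earlier.

\medskip\noindent
{\bf Saturation (Theorem~\ref{thm:sat}):} {\sl Fix $m$ and $\rho$, let $p$ be large, and put
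\begin{equation}\label{eq:nstar}
n_*=f\sqrt{\tm\,p/\log p}.
\end{equation}
For every $n$, a mixture of orthogonal designs achieves capacity. If $n\le(1-\epsilon)n_*$ then $C=\cI_n$, while $C$ takes exactly the same value for all $n\ge(1+\epsilon)n_*$.}

\medskip
Section~\ref{sec:background} reviews earlier work and fixes notation. The three theorems are proved in Sections~\ref{sec:main}, \ref{sec:weak} and~\ref{sec:sat}, using lemmas whose proofs are collected in Section~\ref{sec:proofs}. Section~\ref{sec:discuss} returns to privacy and lists what remains open.

\section{Background and Related Work}\label{sec:background}

\subsection{Privacy}

The bound of \citet{ZLW} for the release \eqref{eq:channel} is $r_{n,m}\le (m/n)\log(1+\rho)$. Later work used the secrecy of $\Phi$ to obtain differential privacy, notably \citet{BBDS} and \citet{Lev}. Those guarantees compare data sets that differ in one record. The quantity studied here is the total information disclosed, under the least favorable distribution of the data.

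\subsection{Multiple Antenna Channels}

The work on this channel concerns the complex case. \citet{MH} showed that an optimal input is the product of a random diagonal matrix and an independent isotropic unitary matrix. They did not determine the law of the diagonal factor, which they optimized numerically for a single transmit antenna. Taking this factor to be constant gives an orthogonal design. \citet{HM} proposed this input, under the name \emph{unitary space-time modulation}, for large $\rho$ and for $p\gg n$. \citet{HaM} evaluated the inner integral in \eqref{eq:Ik} in closed form.

\citet{ZT} proved that $C-\cI_k\to0$ as $\rho\to\infty$, when $k=\min(m,n)$ and $p\ge m+k$. \citet{YDR} showed that this fails when $n\le\min(m,p/2)$ and $p<m+n$, and they found an asymptotically optimal input for that case. The limit $\rho\to0$ is treated by \citet{RMZ}. In recent work on finite blocklengths, \citet{QK} note that the optimal input is in general unknown, and observe numerically that unitary modulation is nearly optimal at moderate $\rho$. We know of no earlier proof that it is exactly optimal at a finite $\rho$ with more than one antenna.

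\subsection{Duality}

From now on we rescale so that $\gamma=1$. Given $X$, the output is distributed as $G\Sigma^{1/2}$, where $G$ is an $m\times p$ standard Gaussian matrix and
\[
\Sigma=I+X^*X/n .
\]
We call $\Sigma$ \emph{admissible} if $\Sigma-I$ is positive semidefinite of rank at most $n$. The power constraint is $\E\tr\Sigma\le p(1+\rho)$. A \emph{rotation} is an orthogonal matrix in the real case and a unitary matrix in the complex case.

Let $p\ge m$, and consider an input that is invariant under right rotations. Its output density $q(Z)$ is a constant multiple of $\exp(-\frac\beta2V(ZZ^*))$, where
\begin{equation}\label{eq:V}
V(W)=-\frac2\beta\log\E\Bigl[(\det\Sigma)^{-\beta m/2}\exp\Bigl(-\frac\beta2\tr AW\Bigr)\Bigr]
\end{equation}
and $A$ is the upper left $m\times m$ block of $\Sigma^{-1}$. Under the law obtained by weighting the input with the integrand of \eqref{eq:V},
\begin{equation}\label{eq:DV}
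\nabla V(W)=\E_W A,\qquad -\nabla^2V(W)[H,H]=\frac\beta2\operatorname{Var}_W(\tr AH).
\end{equation}
For a fixed $\Sigma$, let $d(\Sigma)$ be $2/\beta$ times the Kullback--Leibler divergence of the law of $G\Sigma^{1/2}$ from $q$. It depends only on the eigenvalues of $\Sigma$, and
\begin{equation}\label{eq:d}
d(\Sigma)=\E V(G\Sigma G^*)-m\log\det\Sigma-mp .
\end{equation}
We use the standard duality argument; see, for example, \citet{LM}.

\begin{lemma}\label{lem:dual}
Suppose that the input defining $q$ has $\E\tr\Sigma=p(1+\rho)$, and that for some $\lambda\ge0$ it is concentrated on the admissible maximizers of $d(\Sigma)-\lambda\tr\Sigma$. Then it achieves capacity, and every input that achieves capacity is concentrated on these maximizers.
\end{lemma}

\begin{proof}
Let $L$ be the maximum. Every feasible input satisfies $\frac2\beta I(X;Z)\le\E d(\Sigma)\le L+\lambda p(1+\rho)$, and both inequalities are equalities for the input defining $q$.
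\end{proof}

Throughout, $\phi(x)=x-\log(1+x)$ for $x>-1$. This function is convex, and positive except at zero.

\section{Orthogonal Designs Achieve Capacity}\label{sec:main}

\begin{definition}[\bf Orthogonal Design]
Let $k\le\min(n,p)$, and let $U$ be uniformly distributed among $k\times p$ matrices with orthonormal rows. The \emph{design of rank $k$} is the matrix $X$ whose first $k$ rows are $\sqrt{npP/k}\,U$ and whose other rows vanish. It is \emph{strictly optimal} if it achieves capacity and every input that achieves capacity has almost surely the same singular values.
\end{definition}

For this design we write
\[
\Pi=U^*U,\qquad\theta=\rho p/k,\qquad \ell=1+\theta,\qquad\kappa=\theta/\ell .
\]
Then $\Sigma=I+\theta\Pi$ and $\Sigma^{-1}=I-\kappa\Pi=\ell^{-1}I+\kappa(I-\Pi)$, from which \eqref{eq:Ik} follows.

\begin{theorem}\label{thm:main}
Let $n\le p$ and $\ell=1+\rho p/n$.
\begin{enumerate}
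\item[(a)] If \eqref{eq:cond} holds, then the design of rank $n$ is strictly optimal.
\item[(b)] There is an absolute constant $K$ such that this design is strictly optimal whenever $n\le m$, $p\ge Km$ and $\rho\ge1$.
\item[(c)] If $n\ge8m$ and $18\,pmf^2<n^2(\log\ell-1+1/\ell)$, then $C>\cI_n$.
\end{enumerate}
\end{theorem}

\subsection{Outline of Proof for Theorem~\ref{thm:main}}

Let $q$ be the output density of the design of rank $k$, and put $\Pi_0=\diag(I_k,0)$ and $\Sigma_0=I+\theta\Pi_0$. By Lemma~\ref{lem:dual} we must show that $d$, as a function of the $k$ leading eigenvalues, lies below its tangent plane at $\Sigma_0$. There is no slack at $\Sigma_0$, so we cannot afford an additive error in approximating $q$.

Instead we compare $q$ with itself. The output under any other $\Sigma$ is a linear image of the output under $\Sigma_0$. We apply the same linear map to the posterior distribution of the signal and use Jensen's inequality. The resulting upper bound on $d$ is exact at $\Sigma_0$. It involves the posterior only through a linear term and through the overlap between the true subspace and one posterior draw. An averaging inequality reduces this overlap to a scalar, and a rough lower bound on the scalar finishes the proof.

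\subsection{Transport and Overlap}

The noiseless output $S=\Phi X$ of the design has rank $j=\min(k,m)$. Given $Z$, draw $S'$ independently from the conditional law of $S$, and let $\Pi'$ be the projection onto the row space of $S'$. We write $\E'$ for expectation over this draw. Set
\[
a=\begin{cases}p&\text{if }k\le m,\\ p-k&\text{if }k>m,\end{cases}\qquad b=m+j .
\]

\begin{lemma}[\bf Transport]\label{lem:transport}
There is a matrix $N(Z)\succeq Z^*Z/\ell$, with $N(ZQ)=Q^*N(Z)Q$ for all rotations $Q$, such that for every $Z$ and every positive definite $p\times p$ matrix $R$,
\[
-\frac2\beta\log\frac{q(ZR^{1/2})}{q(Z)}\le a\,\E'\log\det\bigl(I+\Pi'(R-I)\bigr)-j\log\det R+\tr N(Z)(R-I).
\]
Moreover, $\tr N(Z)$ has finite mean under $q$.
\end{lemma}

For Hermitian $k\times k$ matrices with $0\preceq O\preceq I$ and $D\succ-I$, define
\[
\cB(O,D)=\tr OD-\log\det(I+OD)=\tr\phi(O^{1/2}DO^{1/2}).
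\]
Let $w(x)=x$ in the real case and $w(x)=\max(x/2,\,2x-1)$ in the complex case.

\begin{lemma}[\bf Averaging]\label{lem:avg}
If $Q$ is a uniform rotation, then $\E\,\cB(QOQ^*,D)\ge\tr\phi\bigl(w(\tr O/k)\,D\bigr)$.
\end{lemma}

Now condition on $\Pi=\Pi_0$, so that $Z=G\Sigma_0^{1/2}$. The \emph{overlap} $O$ is the upper left $k\times k$ block of $\Pi'$. The law of $Z$ is invariant under rotations of its first $k$ columns, so the law of $O$ is invariant under conjugation by rotations. Let $G_1$ consist of the first $k$ columns of $G$, and put
\[
\bar o=\E\tr O/k,\qquad \omega=w(\tr O/k),\qquad M=G_1^*G_1 .
\]

\begin{lemma}[\bf Overlap]\label{lem:overlap}
We have $\bar o\ge mf^2/(mf^2+2k/\beta)$. If $k\le m$, then also
\[
\ell\,\E\tr M(I-O)\le4mp\qquad\text{and}\qquad 1-\bar o\le c\,\rho^{-1/4},
\]
where $c$ is an absolute constant.
\end{lemma}

The first two lemmas give the following criterion.

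\begin{proposition}\label{prop:cert}
Suppose that
\begin{equation}\label{eq:eta}
\eta:=a\,\frac{\E\,\phi(-\kappa\omega)}{\phi(-\kappa)}-b>0 .
\end{equation}
Then there is $\lambda\ge m/\ell$ such that, for all $\Sigma=\diag(t_1,\dots,t_k,1,\dots,1)$ with $t_i\ge1$,
\[
d(\Sigma)-\lambda\tr\Sigma\ \le\ d(\Sigma_0)-\lambda\tr\Sigma_0-\eta\sum_{i\le k}\phi(t_i/\ell-1).
\]
In particular, if $k=n$ then the design is strictly optimal.
\end{proposition}

\begin{proof}
Let $\delta_i=t_i/\ell-1\ge-\kappa$, $D=\diag(\delta_1,\dots,\delta_k)$ and $R=\diag(I+D,I)$. Then $G\Sigma^{1/2}=ZR^{1/2}$ and $\det(I+\Pi'(R-I))=\det(I+OD)$. By invariance, $\E O=\bar oI$, and the first $k$ diagonal entries of $\E N(Z)$ have a common value $\nu$. Since $N\succeq Z^*Z/\ell$, we have $\nu\ge m$. Equation \eqref{eq:d} and Lemmas~\ref{lem:transport} and~\ref{lem:avg} give
\begin{align*}
d(\Sigma)-d(\Sigma_0)&\le a\,\E\log\det(I+OD)-b\log\det(I+D)+\nu\tr D\\
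&=(\nu+a\bar o-b)\tr D-a\,\E\cB(O,D)+b\tr\phi(D)\\
&\le(\nu+a\bar o-b)\tr D-\sum_{i\le k}\bigl[a\,\E\phi(\omega\delta_i)-b\,\phi(\delta_i)\bigr].
\end{align*}
Now
\[
\phi(\delta)=\int_0^\delta\frac{x\,dx}{1+x},\qquad
\phi(\omega\delta)=\int_0^\delta\frac{\omega^2(1+x)}{1+\omega x}\,\frac{x\,dx}{1+x},
\]
and $\omega^2(1+x)/(1+\omega x)$ is nondecreasing in $x$ because $0\le\omega\le1$. Hence $\phi(\omega\delta)/\phi(\delta)$ is nondecreasing in $\delta$, and on $[-\kappa,\infty)$ it is smallest at $-\kappa$. Each bracket above is therefore at least $\eta\,\phi(\delta_i)$.

Take $\lambda=(\nu+a\bar o-b)/\ell$. Convexity gives $\phi(-\kappa\omega)\le\omega\phi(-\kappa)$, so \eqref{eq:eta} implies $a\bar o\ge a\E\omega>b$. Thus $\lambda\ge m/\ell$. The last assertion follows from Lemma~\ref{lem:dual}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

{\bf Part (a).} Take $k=n$. By Lemma~\ref{lem:overlap},
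\begin{equation}\label{eq:omega}
\E\omega\ge\frac{\bar o}{\beta}\ge\frac12\Bigl(1+\frac{n}{mf^2}\Bigr)^{-1}.
\end{equation}
The series $\phi(-x)=\sum_{r\ge2}x^r/r$ shows that $\phi(-\kappa\omega)\ge\kappa^2\omega^2/2$ and $\phi(-\kappa)<\kappa^2(\frac12+\log\ell)$. So \eqref{eq:eta} holds if $a(\E\omega)^2\ge b(1+2\log\ell)$. This follows from \eqref{eq:cond} and \eqref{eq:omega}, since $a\ge p-n$ and $b\le2m$.

\medskip\noindent
{\bf Part (b).} Take $k=n$ and put $\sigma=m\rho/n\ge1$. The constants $c_i$ below are absolute and positive. Since $f\ge1/2$, Lemma~\ref{lem:overlap} gives
\[
1-\bar o\le\min(8n/m,\ c\rho^{-1/4})\le c_1\sigma^{-1/5}.
\]
Also $1-\E\omega\le2(1-\bar o)$ and $1-\kappa\le1/\sigma$. Thus $x=\kappa\E\omega$ satisfies $1-x\le c_2\sigma^{-1/5}$, and $x\ge1/20$ by \eqref{eq:omega}. By Jensen's inequality,
\[
\E\phi(-\kappa\omega)\ge\phi(-x)\ge\max\Bigl(\frac{x^2}2,\ \log\frac1{1-x}-1\Bigr)\ge c_3(1+\log\sigma).
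\]
On the other hand $\phi(-\kappa)\le\log\ell\le\log(2p/m)+\log\sigma$. As $a=p$ and $b\le2m$, condition \eqref{eq:eta} holds for all $\sigma\ge1$ once $p/m$ exceeds an absolute constant.

\medskip\noindent
{\bf Part (c).} We compare the design with a Gaussian input, using a familiar lower bound \citep[see][]{RLJ}. For $4m\le k\le\min(n,p)$, let $X$ have $k$ nonzero rows with independent $N(0,n\rho/k)$ entries. Let $kT$ be an $m\times m$ standard Wishart matrix with $k$ degrees of freedom. From $I(X;Z)\ge I(X;Z\mid\Phi)-I(\Phi;Z\mid X)$ we get
\[
\tfrac2\beta C\ge p\,\E\log\det(I+\rho T)-mk\log(1+\rho p/k).
\]
Since $\E T=I$ and $\phi(fy)\le\frac12f^2\bigl(y^2+y^2/(1+y)\bigr)$, the Wishart moments give
\[
m\log(1+\rho)-\E\log\det(I+\rho T)=\E\tr\phi\bigl(f(T-I)\bigr)\le\frac{f^2}2\Bigl(\frac{m\tm}k+\frac{m\tm}{k-\tm}\Bigr)\le\frac{3f^2m^2}k .
\]
Therefore
\begin{equation}\label{eq:lower}
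\tfrac2\beta C\ge mp\log(1+\rho)-3pf^2m^2/k-mk\log(1+\rho p/k).
\end{equation}
Because the Gaussian law maximizes entropy, $\frac2\beta\cI_n\le mp\log(1+\rho)-mn\log\ell$. On $(0,n]$ the derivative of $x\log(1+\rho p/x)$ is at least $\log\ell-1+1/\ell$. Taking $k=\lceil n/2\rceil$, we obtain
\[
\tfrac2\beta(C-\cI_n)\ge\tfrac13mn(\log\ell-1+1/\ell)-6pf^2m^2/n>0 ,
\]
which completes the proof.\qed

\section{Orthogonal Designs are Optimal Under Weak Noise}\label{sec:weak}

We next fix the dimensions and let $\rho$ be large. The number of records is arbitrary.

\begin{theorem}\label{thm:weak}
Let $k=\min(m,n)$ and $p>m+k$. There is a finite $\rho_0=\rho_0(m,k,p)$ such that the design of rank $k$ is strictly optimal for every $\rho\ge\rho_0$.
\end{theorem}

When $n>m$ we must rule out inputs of rank greater than $m$. For this we use a bound on the gradient of $V$.

\begin{lemma}\label{lem:grad}
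For the design of rank $m$, we have $\nabla V(W)\preceq\ell^{-1}I+c\,(I+W)^{-1}$ for all $W\succeq0$, where $c$ depends only on $p$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Here $a=p$ and $b=m+k$. Let $\mu$ be the least eigenvalue of $M$. It is almost surely positive, and its law does not depend on $\rho$. We have
\[
\ell(1-\kappa\omega)\le1+2\ell\tr(I-O)\le1+2\ell\tr M(I-O)/\mu ,
\]
which is bounded in probability as $\rho\to\infty$, by Lemma~\ref{lem:overlap}. Hence $\phi(-\kappa\omega)\ge\log\ell-O_P(1)$. Since $\phi\ge0$ and $\phi(-\kappa)\le\log\ell$, it follows that $\liminf\eta\ge p-m-k\ge1$. So Proposition~\ref{prop:cert} applies with $\eta\ge1/2$ for all large $\rho$. This proves the theorem when $n\le m$.

Suppose that $n>m$, so that $k=m$. Let $\Sigma=\diag(t_1,\dots,t_p)$ with $t_1\ge\dots\ge t_p\ge1$, and let $\Sigma^\flat=\diag(t_1,\dots,t_m,1,\dots,1)$. Put $W=G\Sigma G^*$ and $W^\flat=G\Sigma^\flat G^*$, and let $g_i$ be the columns of $G$. Then $W=W^\flat+\sum_{i>m}(t_i-1)g_ig_i^*$ and $W^\flat\succeq t_m\mu I$. Integrating Lemma~\ref{lem:grad} from $W^\flat$ to $W$ gives
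\[
V(W)-V(W^\flat)-\frac{\tr(W-W^\flat)}\ell\le c\log\frac{\det(I+W)}{\det(I+W^\flat)}\le c\sum_{i>m}\log\Bigl(1+\frac{(t_i-1)\|g_i\|^2}{1+t_m\mu}\Bigr).
\]
Take expectations, apply Proposition~\ref{prop:cert} to $\Sigma^\flat$, and use $\lambda\ge m/\ell$. The result is
\begin{equation}\label{eq:weak}
d(\Sigma)-d(\Sigma_0)-\lambda\tr(\Sigma-\Sigma_0)\le-\frac12\sum_{i\le m}\phi(t_i/\ell-1)+\sum_{i>m}\bigl[h(t_i,t_m)-m\log t_i\bigr],
\end{equation}
where $h(t,s)=c\,\E\log\bigl(1+(t-1)\|g_p\|^2/(1+s\mu)\bigr)$ does not depend on $\rho$.

For $1\le t\le s$ we have the two bounds
\[
h(t,s)\le c_1:=c\,\E\log(1+\|g_p\|^2/\mu)<\infty,\qquad h(t,s)\le(t-1)\,cm\,\E(1+s\mu)^{-1}.
\]
Choose $s_0$ with $cm\,\E(1+s_0\mu)^{-1}<e^{-c_1}$. If $s\ge s_0$ and $1<t\le s$, then $h(t,s)<\log t$. Indeed, for $t>e^{c_1}$ this follows from the first bound, and otherwise it follows from the second, since $\log t\ge(t-1)/t$. So if $t_m\ge s_0$, the right side of \eqref{eq:weak} is negative unless $\Sigma=\Sigma_0$. If $t_m<s_0\le\ell$, it is at most $-\frac12\phi(s_0/\ell-1)+pc_1$, which is negative for large $\ell$. Lemma~\ref{lem:dual} completes the proof.
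\end{proof}

\begin{remark}
The hypothesis cannot be relaxed to $p\ge m+k$. Take the complex channel with $m=n=1$ and $p=2$. The corner entry of $\Pi$ is uniform on $[0,1]$, so $1/\ell<V'(W)<1/\ell+1/W$. The function $t\mapsto d(\diag(t,1))$ then has slope less than $1/\ell$ at $t=\ell$, while its slope tends to $1/\ell$ as $t\to\infty$. It does not lie below its tangent at $\ell$. The Kuhn--Tucker condition thus fails, and the design is not optimal for any $\rho$.
\end{remark}

\section{Capacity Saturates in High Dimensions}\label{sec:sat}

Theorem~\ref{thm:main}(c) shows that the design of full rank is not optimal when there are too many records. We now describe the optimal inputs for all $n$.

\begin{theorem}\label{thm:sat}
Fix $m$, $\rho>0$ and $\epsilon\in(0,1)$, and define $n_*$ by \eqref{eq:nstar}. There is $p_0$ such that the following holds for all $p\ge p_0$ and all $n$.
\begin{enumerate}
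\item[(a)] If $n\le(1-\epsilon)n_*$, the design of rank $n$ is strictly optimal.
\item[(b)] If $n>(1-\epsilon)n_*$, capacity is achieved by a mixture of orthogonal designs of varying rank and power. Under every input that achieves capacity, $X$ almost surely has equal nonzero singular values and rank between $(1-\epsilon)n_*$ and $(1+\epsilon)n_*$.
\end{enumerate}
Consequently $C$ has the same value for all $n\ge(1+\epsilon)n_*$.
\end{theorem}

We first optimize over a restricted class of designs, and then show that the restriction does not bind. In this section constants may depend on $m$ and $\rho$, and all estimates as $p\to\infty$ are uniform in $n$. If $n<p^{2/5}$ then \eqref{eq:cond} holds for large $p$, so we assume that $n\ge p^{2/5}$. Let $\cN$ be the compact set of pairs $(k,s)$, with $k$ an integer, such that
\[
p^{1/3}\le k\le\min\bigl(n,\ \sqrt p\,(\log p)^{-1/4}\bigr),\qquad \rho p/2\le s\le2\rho p .
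\]
The pair $(k,s)$ stands for a uniform rotation of $\Sigma_{k,s}=I+(s/k)\diag(I_k,0)$.

\begin{lemma}\label{lem:laplace}
For every mixture over $\cN$ and all $W\succeq0$,
\[
0\preceq\nabla V(W)\preceq I,\qquad 0\le-\nabla^2V(W)[H,H]\le m\|H\|^2 .
\]
If $(1+\rho/4)I\preceq W/p\preceq(1+4\rho)I$, then, uniformly in the mixture, in $W$ and in Hermitian $H$,
\[
\nabla V(W)=pW^{-1}+o(1),\qquad-\nabla^2V(W)[H,H]=(1+o(1))\,p\tr(W^{-1}HW^{-1}H).
\]
\end{lemma}

We also use two facts about Gaussian quadratic forms. For real diagonal $D$, a direct computation gives
\begin{equation}\label{eq:second}
\E\,GDG^*=(\tr D)I,\qquad\E\|GDG^*\|^2=m\tm\tr D^2+m(\tr D)^2 .
\end{equation}
Second, for each $1\le r<\infty$, the $L^r$ and $L^2$ norms of a vector-valued Gaussian polynomial of degree two agree up to factors that depend only on $r$ \citep[Section~3.2]{LT}. We refer to this as moment comparison.

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
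{\bf The restricted problem.} The mutual information is a continuous concave function of the mixing distribution on $\cN$. Let $\pi$ maximize it subject to $\E_\pi s\le\rho p$, and define $V$ and $d$ from this input. The constraint is strictly feasible, so the usual Kuhn--Tucker condition holds \citep[as in][]{ATS}. That is, there is $\lambda\ge0$ such that $\pi$ is concentrated on the maximizers over $\cN$ of $d(\Sigma_{k,s})-\lambda s$, and $\lambda(\E_\pi s-\rho p)=0$.

Uniformly over $\cN$, equation \eqref{eq:second} shows that $G_1G_1^*/k-I$ and $G\Sigma_{k,s}G^*/p-(1+s/p)I$ tend to zero in $L^2$. By Lemma~\ref{lem:laplace},
\[
\frac{\partial}{\partial s}d(\Sigma_{k,s})=\frac1k\,\E\tr\bigl[\nabla V(G\Sigma_{k,s}G^*)\,G_1G_1^*\bigr]-\frac m{1+s/k}=\frac m{1+s/p}+o(1).
\]
Some maximizer has $s\le\rho p$, and there this derivative is at most $\lambda$. So $\lambda\ge m/(1+\rho)-o(1)>0$, and hence $\E_\pi s=\rho p$. Then some maximizer has $s\ge\rho p$, which gives the matching upper bound on $\lambda$. The matrix $\nabla V(xpI)$ is scalar by invariance. By Lemma~\ref{lem:laplace} and continuity, there is thus $x_*=1+\rho+o(1)$ such that $\nabla V(W_*)=(\lambda/m)I$ at $W_*=x_*pI$. Define
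\[
\cR(W)=V(W_*)+\frac\lambda m\tr(W-W_*)-V(W),\qquad\cE(\Sigma)=\E\,\cR(G\Sigma G^*).
\]
The function $\cR$ is convex and nonnegative. By \eqref{eq:d}, maximizing $d(\Sigma)-\lambda\tr\Sigma$ is the same as minimizing
\[
J(\Sigma)=\cE(\Sigma)+m\log\det\Sigma .
\]
Since $J(\Sigma)\to\infty$ as $\|\Sigma\|\to\infty$, the minimum over all admissible matrices is attained. Let $\Sigma=\diag(t_1,\dots,t_p)$ be any minimizer.

\medskip\noindent
{\bf Localization.} Consider the convex region of diagonal $\Sigma'\succeq I$ such that
\begin{equation}\label{eq:region}
|\tr\Sigma'-x_*p|\le c_0p^{4/5},\qquad\|\Sigma'\|\le c_0p^{4/5},
\end{equation}
where $c_0$ is any constant. In this region, \eqref{eq:second} and moment comparison show that the event $\|G\Sigma'G^*-W_*\|>p^{9/10}$ has probability smaller than any power of $p$. We use the asymptotic Hessian of Lemma~\ref{lem:laplace} off this event, and the global bound with the Cauchy--Schwarz inequality on it. This gives $\cE(\Sigma')=O(p^{3/5})$ and, for all real diagonal $D$,
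\begin{equation}\label{eq:hess}
\nabla^2\cE(\Sigma')[D,D]=(1+o(1))\,\frac{m\tm\tr D^2+m(\tr D)^2}{p(1+\rho)^2}.
\end{equation}
The admissible matrix $\Sigma_{k,s}$ with $k=\lfloor p^{2/5}\rfloor$ and $s=(x_*-1)p$ lies in such a region. Hence $\cE(\Sigma)\le J(\Sigma)=O(p^{3/5})$.

Put $y=\|G\Sigma G^*-W_*\|/p$. By Lemma~\ref{lem:laplace} and convexity, $\cR(G\Sigma G^*)\ge c\,p\,y^2/(1+y)$. Jensen's inequality gives $\E y=O(p^{-1/5})$, and moment comparison gives $\E y^2=O(p^{-2/5})$. Since
\[
p^2\,\E y^2=m(\tr\Sigma-x_*p)^2+m\tm\|\Sigma\|^2 ,
\]
every minimizer satisfies \eqref{eq:region} for a suitable $c_0$. After enlarging $c_0$, all the segments used below stay in this region.

\medskip\noindent
{\bf Eigenvalues above one are large.} If $t_i>1$ then $\partial J/\partial t_i=0$. Replacing $t_i$ by $1$ cannot decrease $J$, so Taylor's formula and \eqref{eq:hess} give
\[
\phi(1/t_i-1)\le c\,(t_i-1)^2/p .
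\]
The left side is at least $(t_i-1)^2/(2t_i^2)$, whence $t_i^2\ge p/(2c)$. It is also at least $\log t_i-1$, whence
\begin{equation}\label{eq:large}
t_i^2\ge c'p\log p .
\end{equation}

\medskip\noindent
{\bf Eigenvalues above one are equal.} Suppose that $t_i\ne t_{i'}$ and that both exceed one. Consider the segment joining $\Sigma$ to the matrix with these two entries exchanged. Along it, in unit speed, $\cE$ has second derivative of order $1/p$ by \eqref{eq:hess}, while $\log\det$ has second derivative $O(1/(p\log p))$ by \eqref{eq:large}. So $J$ is strictly convex on the segment. Its values at the endpoints agree, so it is smaller at the midpoint, a contradiction.

Thus $\Sigma=\Sigma_{k,s}$ up to a permutation. From \eqref{eq:region} and \eqref{eq:large} we get $s=(\rho+o(1))p$ and $c''p^{2/5}\le k=O(n_*)$, so $(k,s)\in\cN$. The minimum over $\cN$ is therefore the global minimum. By Lemma~\ref{lem:dual}, the mixture $\pi$ achieves capacity, and every optimal input is concentrated on minimizers of $J$.

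\medskip\noindent
{\bf The rank.} The matrix $D=\Sigma_{k,s}-\Sigma_{k+1,s}$ has $\tr D=0$ and $\tr D^2=s^2/(k(k+1))$. By symmetry, the derivative of $\cE$ at $\Sigma_{k+1,s}$ in the direction $D$ vanishes. Hence \eqref{eq:hess} gives
\[
\frac{J(\Sigma_{k+1,s})-J(\Sigma_{k,s})}m=\log\frac pk+O(1)-\Bigl(\frac12+o(1)\Bigr)\frac{n_*^2}{k^2}\log p .
\]
Here $\log(p/k)=(\frac12+o(1))\log p+\log(n_*/k)$. In the range of $k$ found above, the difference is negative if $k\le(1-\epsilon)n_*$ and positive if $k\ge(1+\epsilon/2)n_*$. Comparing a minimizer with its neighbors of rank $k\pm1$, we conclude that $k\le(1+\epsilon)n_*$, and that either $k=n$ or $k>(1-\epsilon)n_*$. This proves (b). It also proves the final assertion, because $n$ enters the problem only through the bound on the rank of $\Sigma-I$.

In case (a) all minimizers have $k=n$. In the region \eqref{eq:region}, the second derivative of $s\mapsto J(\Sigma_{n,s})$ is at least $c/p-mn/s^2>0$. So all minimizers have the same $s$, and $s=\rho p$ because $\E_\pi s=\rho p$.
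\end{proof}

\section{Proofs of Technical Results}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:transport}}

{\bf The case $k\le m$.} The row space of $S$ is almost surely the row space $\mathcal U$ of $U$, so $\Pi'$ is a posterior draw of $\Pi$. We have
\begin{equation}\label{eq:q1}
q(Z)\propto e^{-\beta\|Z\|^2/(2\ell)}\;\E_U\exp\Bigl(-\frac{\beta\kappa}2\operatorname{dist}^2(Z,\mathcal U)\Bigr),
\end{equation}
where $\operatorname{dist}(Z,\mathcal U)=\|Z(I-\Pi)\|$ is the distance from $Z$ to the matrices with rows in $\mathcal U$. For every nonnegative function $F$ of a subspace,
\begin{equation}\label{eq:jac}
\E F(\mathcal U)=\E\bigl[F(\mathcal UR^{1/2})\,(\det R)^{\beta k/2}\det(URU^*)^{-\beta p/2}\bigr].
\end{equation}
The weight is the matrix angular central Gaussian density of \citet{Chi}. To verify \eqref{eq:jac}, realize $\mathcal U$ as the row space of a $k\times p$ standard Gaussian matrix $\Gamma=(\Gamma\Gamma^*)^{1/2}U$. The substitution $\Gamma\mapsto\Gamma R^{1/2}$ produces the weight $(\det R)^{\beta k/2}\exp(-\frac\beta2\tr\Gamma(R-I)\Gamma^*)$. Now integrate over the Wishart matrix $\Gamma\Gamma^*$, which is independent of $U$.

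The rows of $Z\Pi R^{1/2}$ lie in $\mathcal UR^{1/2}$, so
\[
\operatorname{dist}^2(ZR^{1/2},\mathcal UR^{1/2})\le\|Z(I-\Pi)R^{1/2}\|^2 .
\]
Apply \eqref{eq:jac} to the formula \eqref{eq:q1} for $q(ZR^{1/2})$, insert this bound, and divide by $q(Z)$. With $N'=Z^*Z/\ell+\kappa(I-\Pi')Z^*Z(I-\Pi')$, the result is
\begin{equation}\label{eq:ratio}
\frac{q(ZR^{1/2})}{q(Z)}\ge\E'\Bigl[(\det R)^{\beta j/2}\det\bigl(I+\Pi'(R-I)\bigr)^{-\beta a/2}\exp\Bigl(-\frac\beta2\tr N'(R-I)\Bigr)\Bigr].
\end{equation}

\medskip\noindent
{\bf The case $k>m$.} The law of $S$ is invariant under right rotations, and $SS^*/\theta$ is Wishart with $k$ degrees of freedom. An $m\times p$ matrix of independent $N(0,\theta)$ entries has the same description with $p$ degrees of freedom. Taking the ratio of the two Wishart densities, we find
\[
q(Z)\propto\int\det(SS^*)^{-\beta(p-k)/2}\exp\Bigl(-\frac\beta2\Bigl[\frac{\|S\|^2}\theta+\|Z-S\|^2\Bigr]\Bigr)dS .
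\]
In the integral for $q(ZR^{1/2})$ substitute $S=S'R^{1/2}$. The Jacobian is $(\det R)^{\beta m/2}$, and $\det(S'RS'^*)=\det(S'S'^*)\det(I+\Pi'(R-I))$. So \eqref{eq:ratio} holds with equality, now with
\[
N'=S'^*S'/\theta+(Z-S')^*(Z-S')=Z^*Z/\ell+(S'-\kappa Z)^*(S'-\kappa Z)/\kappa .
\]

In both cases the inequality of the lemma follows from \eqref{eq:ratio} and Jensen's inequality, with $N=\E'N'$. Equivariance follows from the invariance of the design. Under $q$ the pair $(Z,S')$ has the law of $(Z,S)$, so $\tr N$ is integrable.\qed

\subsection{Proof of Lemma~\ref{lem:avg}}

We begin with a chain rule. Let $O_1,O_2\succeq0$ with $O_1+O_2\preceq I$, and put
\[
\widetilde D=D(I+O_1D)^{-1}=D-DO_1^{1/2}(I+O_1^{1/2}DO_1^{1/2})^{-1}O_1^{1/2}D\preceq D .
\]
Then $I+(O_1+O_2)D=(I+O_2\widetilde D)(I+O_1D)$. Applying this to $xO_2$ for $0\le x\le1$ shows that $I+xO_2^{1/2}\widetilde DO_2^{1/2}$ is never singular, and so is positive definite. Therefore
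\begin{equation}\label{eq:chain}
\cB(O_1+O_2,D)=\cB(O_1,D)+\tr O_2(D-\widetilde D)+\cB(O_2,\widetilde D),
\end{equation}
and all three terms are nonnegative. In particular, $\cB$ is nondecreasing in its first argument. If $O_1$ vanishes on a subspace, then taking $O_2$ to be the projection onto it shows that the compression of $\widetilde D$ to that subspace is greater than $-I$.

Let $o=\tr O/k$. We have $\E\cB(QOQ^*,D)=\E\cB(O,Q^*DQ)$, and this is unchanged if $O$ is first conjugated by an independent rotation.

\medskip\noindent
{\bf The real case.} Let $O_2$ be the part of $O$ on the plane of two eigenvectors, with eigenvalues $o_1$ and $o_2$, and let $O_1$ be the rest. Condition on $Q$, form $\widetilde D$ from $Q^*DQ$, and let $d_1,d_2>-1$ be the eigenvalues of its compression to the plane. Rotate $O_2$ within the plane by a uniform angle. Then $\det(I+O_2\widetilde D)=\alpha\cos^2\vartheta+\alpha'\sin^2\vartheta$ with $\vartheta$ uniform, where
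\[
\alpha=(1+o_1d_1)(1+o_2d_2),\qquad\alpha'=(1+o_2d_1)(1+o_1d_2).
\]
The mean of its logarithm is
\[
2\log\frac{\sqrt\alpha+\sqrt{\alpha'}}2\le\log\Bigl[\Bigl(1+\frac{o_1+o_2}2d_1\Bigr)\Bigl(1+\frac{o_1+o_2}2d_2\Bigr)\Bigr],
\]
by the Cauchy--Schwarz inequality. The mean of the linear term in $\cB$ depends on $O$ only through its trace. So replacing $o_1$ and $o_2$ by their average does not increase $\E\cB$. Repeatedly averaging the largest and smallest eigenvalues drives $O$ to $oI$, and the claim follows by continuity.

\medskip\noindent
{\bf The complex case, with $2o-1$.} We may assume that $o\ge1/2$, that $D=\diag(\delta_i)$, and by continuity that $O\succ0$. Let $L=(QOQ^*)^{-1}-I\succeq0$, and let $\overline L$ be its entrywise conjugate. The matrix $O'=(I+L+\overline L)^{-1}$ is real, satisfies $O'\preceq QOQ^*$, and has a law invariant under real orthogonal conjugation. Moreover,
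\[
\tr(I-O')=\tr(L+\overline L)O'\le2\tr L(I+L)^{-1}=2k(1-o).
\]
Monotonicity and the real case give $\E\cB(QOQ^*,D)\ge\E\cB(O',D)\ge\tr\phi((2o-1)D)$.

\medskip\noindent
{\bf The complex case, with $o/2$.} We use induction on $k$. The case $k=1$ follows from monotonicity. Let $o_1$ be the largest eigenvalue of $O$, and let $2v$ be the mean of the others. Apply \eqref{eq:chain} with $O_1$ the part of $O$ on a top eigenvector, and average $O_2$ over rotations of the orthogonal complement. By the induction hypothesis and $\widetilde D\preceq D$, replacing $O_2$ by $v$ times the identity on that complement does not increase $\E\cB$. It remains to bound $\E\cB(vI+huu^*,D)$, where $h=o_1-v\ge0$, $u$ is a uniform complex unit vector, and $D=\diag(\delta_i)$.

With $y_i=\delta_i/(1+v\delta_i)\le\delta_i$, we have $hy_i>-1$ and
\[
\log\det\bigl(I+(vI+huu^*)D\bigr)=\sum_i\log(1+v\delta_i)+\log\Bigl(1+h\sum_iy_i|u_i|^2\Bigr).
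\]
View $u$ as a uniform unit vector in $\mathbb R^{2k}$. The real case, applied to a projection of rank one, gives
\[
\E\log\Bigl(1+h\sum_iy_i|u_i|^2\Bigr)\le2\sum_i\log\Bigl(1+\frac{hy_i}{2k}\Bigr)\le\sum_i\Bigl[\log\Bigl(1+\frac{hy_i}{2k}\Bigr)+\frac{h\delta_i}{2k}\Bigr].
\]
Put $v'=v+h/(2k)$, so that $(1+v\delta_i)(1+hy_i/(2k))=1+v'\delta_i$. The linear term in $\cB$ has mean $(v+h/k)\tr D$. Hence $\E\cB(vI+huu^*,D)\ge\tr\phi(v'D)$. Finally, $v'\ge v+(o_1-2v)/(2k)=o/2$.\qed

\subsection{Proof of Lemma~\ref{lem:overlap}}

By invariance, the laws of $\tr\Pi\Pi'$ and of the norms below do not depend on whether we condition on $\Pi=\Pi_0$. We use the fact that $S$ and $S'$ are independent and identically distributed given $Z$, often called the Nishimori identity.

Let $\Pi_S\preceq\Pi$ be the projection onto the row space of $S$, and let $T=Z^*Z-mI$. By the Cauchy--Schwarz inequality,
\[
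k\bar o=\E\tr\Pi\Pi'\ge\E\tr\Pi_S\Pi'=\E\|\E(\Pi_S\mid Z)\|^2\ge\frac{(\E\tr\Pi_ST)^2}{\E\|T\|^2}.
\]
Here $\E\tr\Pi_ST=\E\|S+\Delta\Pi_S\|^2-mj=mp\rho$, and
\[
\E\|T\|^2=m^2k\theta^2+m\Bigl[(\tr\Sigma_0)^2+\Bigl(\frac2\beta-1\Bigr)\tr\Sigma_0^2\Bigr]\le\frac{m^2p^2\rho^2}k+\frac2\beta\,mp^2(1+\rho)^2 .
\]
This proves the first bound.

Now let $k\le m$. Since $Z\Pi(I-\Pi')=Z(I-\Pi')-Z(I-\Pi)(I-\Pi')$,
\[
\ell\tr M(I-O)=\|Z\Pi(I-\Pi')\|^2\le2\|Z(I-\Pi')\|^2+2\|Z(I-\Pi)\|^2 .
\]
Both squared norms on the right have mean $m(p-k)$, which proves the second bound.

For the third we must control the small eigenvalues of $M$. Fix $z>0$ and put
\[
\tau=z\tr(M+zI)^{-1},\qquad L=\Bigl(zI+\sum_{i=2}^kg_ig_i^*\Bigr)^{-1},
\]
where $g_1,\dots,g_k$ are the columns of $G_1$. As $\tau\le k$, we have $z\tr L\ge\tau+m-k\ge m\tau/k$. The Schur complement formula gives $z[(M+zI)^{-1}]_{11}=(1+g_1^*Lg_1)^{-1}$. Given $L$, convexity bounds the mean of this quantity by $\E(1+|\xi|^2\tr L)^{-1}\le c\,(\tr L)^{-1/2}$, where $\xi$ is a standard Gaussian scalar. The columns are exchangeable, so
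\[
\E\tau^{3/2}=k\,\E\frac{\tau^{1/2}}{1+g_1^*Lg_1}\le k\,\E\frac{(kz\tr L/m)^{1/2}}{1+g_1^*Lg_1}\le c\,k^{3/2}(z/m)^{1/2}.
\]
Thus $\E\tau\le c'k(z/m)^{1/3}$. Since $I\preceq M/z+z(M+zI)^{-1}$ and $\ell\ge\rho p/k$,
\[
1-\bar o\le\frac{\E\tr M(I-O)}{kz}+\frac{\E\tau}k\le\frac{4m}{\rho z}+c'(z/m)^{1/3}.
\]
Take $z=m\rho^{-3/4}$.\qed

\subsection{Proof of Lemma~\ref{lem:grad}}

In \eqref{eq:DV} we may write $A=\ell^{-1}I+\kappa Y(I-\Pi_0)Y^*$, where $Y$ is a uniform $m\times p$ matrix with orthonormal rows $y_1,\dots,y_m$. By invariance assume that $W=\diag(x_1,\dots,x_m)$. Changing the signs of rows shows that $\E_WA$ is diagonal. Since $\kappa\|y_i(I-\Pi_0)\|^2\le1$, it suffices to bound the mean of $\kappa x_i\|y_i(I-\Pi_0)\|^2$ by a constant depending only on $p$.

Given the other rows, $y_i$ has density proportional to $\exp(-\frac\beta2\kappa x_i\|y(I-\Pi_0)\|^2)$ on the unit sphere of a subspace of dimension $p-m+1$. This subspace meets the $m$-dimensional row space of $\Pi_0$ nontrivially. In suitable real orthonormal coordinates $u_r$, the exponent is therefore $-\sum_r\mu_ru_r^2$, with $\mu_1=0$, all $\mu_r\ge0$, and at most $2p$ terms. Conditioning on all coordinates except $u_1$ and $u_r$ gives
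\[
\E_W\,\mu_ru_r^2\le\sup_{s\ge0}\frac{\int_0^\pi s\sin^2\vartheta\;e^{-s\sin^2\vartheta}\,d\vartheta}{\int_0^\pi e^{-s\sin^2\vartheta}\,d\vartheta}.
\]
The ratio is continuous in $s$ and tends to $1/2$ as $s\to\infty$, so the supremum is finite. Summing over $r$ proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:laplace}}

The global bounds follow from \eqref{eq:DV} and $0\preceq A\preceq I$. For the asymptotic statements, condition on $(k,s)$ and put $\ell=1+s/k$ and $\kappa=1-1/\ell$. Then $A=I-\kappa B$, where $B$ is the upper left block of a uniform projection of rank $k$ and has a matrix beta distribution. Under the weighted law, its density on $0\prec B\prec I$ is proportional to
\[
(\det B)^{\frac\beta2(k-m+1)-1}\det(I-B)^{\frac\beta2(p-k-m+1)-1}\exp\Bigl(\frac{\beta\kappa}2\tr BW\Bigr).
\]
This density is log-concave for large $p$.

Let $\Omega=W/p$ and write $I-B=\Omega^{-1}+Y/\sqrt p$. The eigenvalues of $\Omega^{-1}$ are bounded away from $0$ and $1$. On $\cN$ we have $k=o(\sqrt p)$ and $1/\ell=o(1/\sqrt p)$. By Taylor expansion, the log density of $Y$, minus its value at zero, equals
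\[
-\frac\beta4\tr(\Omega Y\Omega Y)+o(1),
\]
uniformly for bounded $Y$ and uniformly in $k$, $s$ and $W$. By concavity it is everywhere at most $c_1-c_2\|Y\|$, with positive constants. Dominated convergence now shows that $Y$ has mean $o(1)$ and that
\[
\E_W\bigl[(\tr YH)^2\mid k,s\bigr]=\frac2\beta\tr(\Omega^{-1}H\Omega^{-1}H)+o(\|H\|^2).
\]
The same holds for $\sqrt p\,(A-\Omega^{-1})=Y+\sqrt p\,B/\ell$. The leading terms do not depend on $(k,s)$, so these estimates survive averaging over $(k,s)$. Substituting in \eqref{eq:DV} completes the proof.\qed

\section{Discussion}\label{sec:discuss}

Under \eqref{eq:cond}, the information rate of \citet{ZLW} is exactly $r_{n,m}=\cI_n/(np)$, and the data that disclose the most consist of orthogonal records of equal length. For $m\le n$ and fixed $\rho$, the condition requires $p$ to be at least of order $(n^2/m)\log(p/n)$. Their regression theory allows $p$ to be far larger. Proposition~\ref{prop:cert} also gives a guarantee that needs no prior on the data. For every fixed $X$ with $\|X\|^2\le npP$, the release is within Kullback--Leibler divergence $\cI_n$ of the release of a random orthogonal design, which anyone can simulate.

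They also raised the possibility that a secret $\Phi$ gives a rate of smaller order than $m/n$. This does not happen when the compression is strong. If $\rho$ is fixed and $m=o(\min(n,p))$, then \eqref{eq:lower} with $m\ll k\ll p$, together with the maximum entropy bound, gives $r_{n,m}\sim(\beta m/2n)\log(1+\rho)$. The additive noise is essential. If $\gamma=0$ and $p\ge2$, the release of a design of rank one reveals the line spanned by its record exactly, so $C=\infty$. The finite bound that they state for $\gamma=0$ therefore cannot hold for all input distributions.

Our results do not cover all parameters. They leave open the exact capacity for short blocks, $p\le m+\min(m,n)$, and for very small $\rho$ at fixed dimensions. We have not optimized the constants in Theorem~\ref{thm:main} or made $\rho_0$ and $p_0$ explicit. Theorem~\ref{thm:sat} suggests that the factor $f^{-4}$ in \eqref{eq:cond} can be improved to $f^{-2}$. In part (b) of that theorem we do not identify the mixing distribution; we expect that it uses at most two adjacent ranks.

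\end{document}
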